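# A fourth-root sparsity barrier for hazard ratio inference after variable selection

Claude

*Autonomous unpublished manuscript*

**Summary.** A convenient way to infer a conditional hazard ratio is to select covariates, refit an ordinary Cox model and report its Wald test. The guarantees for double and triple selection need a sparse exposure model as well as a sparse outcome model. We determine what remains when only the survival model is sparse, with $s\le\sqrt n/\log^3n$ active covariates. The covariates are bounded, sub-Gaussian, well conditioned and at most polynomially many. If $s/n^{1/4}\to\infty$, then for a broad class of selection rules the worst-case Type I error tends to one, and the worst-case estimation error is at least of order $(s/n)^{2/3}$. The class contains every rule that does not see the outcomes used in the refit. The same bounds hold for the two procedures of Van Lancker, Dukes and Vansteelandt, when the survival and censoring penalties are above the noise level and the exposure penalty is any non-random sequence. A sample-splitting rule attains this error up to a factor $(\log n)^{1/3}$, and it gives uniformly valid intervals when $s=o(n^{1/4}/\sqrt{\log n})$. A debiased estimator is root-$n$ consistent over the whole range of $s$, so the barrier is a cost of selecting and refitting.

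## 1. Introduction

Many observational studies with a survival endpoint report the exposure coefficient of a Cox model whose covariates were chosen from the data. Naive choices invalidate the usual tests (Leeb and Pötscher, 2006). Double selection repairs them by also including the predictors of exposure (Belloni et al., 2014, 2016). Its appeal is that the last step is still an ordinary regression on some of the recorded covariates.

Van Lancker, Dukes and Vansteelandt (2021), henceforth VDV, brought this idea to censored data. They select predictors of survival, of censoring and of exposure, and refit a Cox model on the union. Their theorem assumes
$$(s_\beta\vee s_\eta\vee s_\gamma)\log(p\vee n)=o(\sqrt n),\tag{1}$$
where $p$ is the number of covariates and $s_\beta,s_\eta,s_\gamma$ are the sparsities of the three models. The condition on $s_\gamma$ is the hardest to defend. It concerns a regression between Schoenfeld residuals, about which subject-matter knowledge says little. For linear models and average treatment effects, debiased estimators need only one ultra-sparse nuisance model (Javanmard and Montanari, 2014; Liu et al., 2023). One may therefore hope that a better selection rule would need only $s_\beta\log p=o(\sqrt n)$.

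We show that a broad class of rules falls far short of this. Under the regularity conditions of Section 2, our results are as follows.

1. If $s_\beta\gg n^{1/4}$, every *guarded* rule gives a Wald test whose worst-case Type I error tends to one. Its worst-case estimation error is at least of order $(s_\beta/n)^{2/3}$. A guarded rule may use an independent sample and all exposure and covariate data freely. It may also use the outcomes freely, except on data sets in which no covariate stands out from the noise.
2. VDV's triple selection meets the same barrier for every non-random exposure penalty, provided its other penalties are above the noise level. With the exposure penalty of their theorem, $s_\gamma\gg\sqrt n$ is enough for failure, even if no covariate affects survival.
3. If $s_\beta=o(n^{1/4}/\sqrt{\log n})$, a sample-splitting rule gives uniformly valid intervals with no condition on $s_\gamma$ or $s_\eta$. For larger $s_\beta$ it matches the lower bound up to $(\log n)^{1/3}$.

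The lower bounds of Cai and Guo (2017) and Javanmard and Montanari (2018) concern arbitrary estimators in linear models, and they take effect at sparsity $\sqrt n/\log p$. Ours takes effect much earlier, where root-$n$ estimation is still possible. It combines two familiar biases. One is the omitted-variable bias of double selection, studied by Wüthrich and Zhu (2023). The other is the bias of a likelihood fit with many covariates (Portnoy, 1988; Cordeiro and McCullagh, 1991; see also Cattaneo et al., 2019, and Coolen et al., 2017, for the Cox model). To our knowledge, it had not been shown that a whole class of selection rules must incur one or the other, and the resulting exponents are new.

Among debiased Cox estimators, those of Fang et al. (2017) and Yu et al. (2021) rely on sparsity in the inverse information. Xia et al. (2023) avoid this when $p<n$, and Fan et al. (2026) use joint rate conditions on the nuisance estimates. None of these methods ends in an ordinary refit.

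Section 2 sets up the problem and explains the exponents. Section 3 states the main results, and Section 4 gives the example behind the lower bound. Section 5 discusses what remains open. All proofs are in the appendices.

## 2. Motivation

Let $A$ be the exposure, $L\in\mathbb R^p$ the covariates and $X=(A,L')'$, with the exposure as coordinate $0$. For survival time $T$ and censoring time $C$, we observe $X$, $U=\min(T,C)$ and $\delta=1(T\le C)$. Put $R(t)=1(U\ge t)$ and $N(t)=\delta1(U\le t)$, and let $\tau$ be the end of the study. Fix $M\ge10$. The class $\mathcal P_n(s)$ consists of the laws satisfying the following conditions.

- **(A1)** We have $p\le n^M$, $\|X\|_\infty\le1$ and $\operatorname{cov}(X)\succeq I/M$. For all unit vectors $u$, $E\exp\{(u'X)^2/M^2\}\le2$.
- **(A2)** Given $X$, the time $T$ has cumulative hazard $\Lambda_0(t)e^{\theta'X}$, where $\theta=(\alpha,\beta')'$ and $\Lambda_0$ is continuous. Moreover $|\theta'X|\le M$, $1/M\le\Lambda_0(\tau)\le M$, and the support $S$ of $\beta$ has at most $s$ elements.
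- **(A3)** $T$ and $C$ are independent given $X$, with $C\le\tau$ and $P(C=\tau\mid X)\ge1/M$.

There is no model for exposure or censoring. Throughout the paper,
$$1\le s\le\sqrt n/\log^3n .$$

We have an *analysis sample* of $n$ independent subjects. We also allow an independent *selection sample* of the same size. Sample averages are written $\mathbb E_n$, and $\|\cdot\|$ is the Euclidean or operator norm. For a vector $v$, $v_B$ is $v$ with the coordinates outside $B$ set to zero.

Let $\ell(\vartheta)$ be the log partial likelihood divided by $n$, and put $H=-\nabla^2\ell$. For a set $B$ of covariates write $\bar B=\{0\}\cup B$. The *refit* $\hat\theta_B$ maximizes $\ell$, on the analysis sample, over vectors supported on $\bar B$. Its exposure coordinate is $\hat\alpha_B$. The Wald test divides $\hat\alpha_B$ by either the model-based standard error or the robust one of Lin and Wei (1989). Our results hold for both.

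VDV refit on the union of the covariates chosen in three steps.

1. A Cox Lasso for survival, which maximizes $\ell(\vartheta)-\lambda_\theta\|\vartheta\|_1$.
2. The corresponding Cox Lasso for censoring, with penalty $\lambda_\eta$.
3. A Lasso for exposure. In their *poor man's approach* this regresses $A$ on $L$. In *triple selection* it minimizes
$$\tfrac12\mathbb E_n\big(\delta\,[A-\bar A(U)-\gamma'\{L-\bar L(U)\}]^2\big)+\lambda_\gamma\|\gamma\|_1,$$
where the bars are risk-set means weighted by the refit from Step 1.

A heuristic calculation explains our exponents. Suppose the exposure is weakly related to very many covariates. After adjustment for $k$ of them, each remaining one may still have partial correlation $k^{-1/2}$ with the exposure. Among these may be $s$ covariates with survival coefficient $n^{-1/2}$, too small to be located. Omitting them costs $s/\sqrt{kn}$. Fitting $k$ coefficients by partial likelihood creates a further bias of order $k/n$. The best compromise is
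$$\min_k\Big(\frac{s}{\sqrt{kn}}+\frac kn\Big)\asymp\Big(\frac sn\Big)^{2/3},\tag{2}$$
which is $o(n^{-1/2})$ exactly when $s=o(n^{1/4})$. The second term has no counterpart in least squares when covariates are chosen without seeing the outcome.

## 3. Limits of Variable Selection

### 3.1 Guarded Rules

Call a random set of covariates *blinded* if it depends only on the selection sample, the values $X_1,\dots,X_n$ in the analysis sample, and external randomness. Let $\lambda_*=2\sqrt{\log n/n}$. Call the analysis sample *quiet* if neither Step 1 nor Step 2 selects a covariate at any penalty of at least $\lambda_*$.

**Definition.** A selection rule $\hat B$ is *$r$-guarded* if there is a blinded set $B_0$ such that, on every quiet sample, $\hat B$ and $B_0$ differ in at most $r$ covariates.

The $r$ changes may depend on the outcomes in any way. On samples that are not quiet, the rule is unrestricted. Every sample-splitting rule is $0$-guarded. So is the poor man's approach with $\lambda_\theta,\lambda_\eta\ge\lambda_*$, however its exposure step is chosen and tuned from $(A,L)$.

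### 3.2 The Barrier

**Theorem 1 (Lower bound).** *Suppose that $s/n^{1/4}\to\infty$ and $r=o(s/\sqrt{\log n})$. For every $\varepsilon>0$ there is $c>0$ such that every sequence of $r$-guarded rules satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P_n(s):\,\alpha=0}P\big\{\hat\alpha_{\hat B}\ge c\,(s/n)^{2/3}\big\}\ge1-\varepsilon .$$
*At any fixed nominal level, the largest Type I error of the Wald test over these laws tends to one. Both statements remain true if we consider only laws with binary exposure, $C=\tau$ and $p\le\lceil(ns^2)^{1/3}\rceil$.*

Step 3 of triple selection uses the event times, so that procedure needs a separate argument.

**Corollary 1 (Triple selection).** *Run triple selection on the analysis sample with $\lambda_\theta,\lambda_\eta\ge\lambda_*$ and a non-random $\lambda_\gamma$, which may depend on $n$ and $p$.*

*(a) If $s/n^{1/4}\to\infty$, the conclusions of Theorem 1 hold.*

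*(b) Suppose $\lambda_\gamma=O(\sqrt{\log n/n})$ and $p_n/\sqrt n\to\infty$. Then the largest Type I error tends to one already over the laws in $\mathcal P_n(1)$ with $\alpha=0$, $\beta=0$ and $p\le p_n$.*

Since $s_\gamma\le p$, part (b) shows that the condition on $s_\gamma$ in (1) is sharp for VDV's tuning, up to the logarithm.

### 3.3 Attaining the Barrier

By (2), the exposure step should stop after about $(ns^2)^{1/3}$ covariates, even if many significant predictors of exposure remain. Put $k=\lceil(ns^2\log n)^{1/3}\rceil$ and $\lambda=K_0\sqrt{\log n/n}$, where $K_0$ is a sufficiently large constant depending on $M$.

1. On the selection sample, run the Cox Lasso with penalty $\lambda$. Set coefficients of absolute value at most $\lambda$ to zero, and call the result $\tilde\theta$. Let $B$ be the set of covariates it retains, and let $J=H(\tilde\theta)$, computed on the same sample.
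2. Let $\hat u_B$ minimize $u'Ju$ over vectors supported on $\bar B$ with $u_0=1$. If some covariate $j$ has $|(J\hat u_B)_j|>k^{-1/2}$, add it to $B$ and repeat this step.
3. Refit on $B$ in the analysis sample.

The second step is forward selection for the exposure within risk sets. The usual energy argument for greedy algorithms (see Barron et al., 2008) bounds its length without any sparsity.

**Theorem 2 (Upper bound).** *Uniformly over $\mathcal P_n(s)$, this $0$-guarded rule satisfies*
$$\hat\alpha_B-\alpha=O_P\big\{n^{-1/2}+(s/n)^{2/3}(\log n)^{1/3}\big\}.$$
*If $s^2\log n=o(\sqrt n)$, then $\hat\alpha_B-\alpha$ divided by either standard error converges to $N(0,1)$, uniformly over $\mathcal P_n(s)$.*

**Remark 1 (How far condition (1) can be relaxed).** Suppose $s_\beta/n^{1/4}\to\infty$ and $s_\gamma/\sqrt n\to\infty$. Choose $s\le s_\beta$ with $s/n^{1/4}$ diverging so slowly that $\lceil(ns^2)^{1/3}\rceil\le s_\gamma$. Theorem 1 and Corollary 1 then rule out all $0$-guarded rules, and triple selection tuned as in the corollary. So, up to logarithms, these methods need $s_\gamma\lesssim\sqrt n$ or $s_\beta\lesssim n^{1/4}$. VDV treat the first case under the rest of (1), and Theorem 2 treats the second.

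### 3.4 Comparison with Debiasing

The next result shows that the data contain enough information to do better. We include it only for comparison. It adapts the construction of Javanmard and Montanari (2014) to each risk set.

**Proposition 1.** *There is an estimator $\hat\alpha_{\rm db}$ with $\hat\alpha_{\rm db}-\alpha=O_P(n^{-1/2})$ uniformly over $\mathcal P_n(s)$.*

**Remark 2 (Some restriction on the rule is necessary).** An analyst could compute $\hat\alpha_{\rm db}$ first, and then pick the set of at most $s$ covariates whose refit comes closest to it. The refit on the true support is root-$n$ consistent by Lemma 4 below. By the triangle inequality, so is this contrived rule. It is $s$-guarded with $B_0=\emptyset$. The allowance $r=o(s/\sqrt{\log n})$ in Theorem 1 therefore cannot be raised to $s$.

## 4. A Least Favourable Example

### 4.1 Design

Fix $m\in(0,1/2]$ and put
$$p=k=\lceil(m^2ns^2)^{1/3}\rceil,\qquad\mu=m/\sqrt k .$$
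This value of $k$ is used in this section and in Appendix B.

**Exposure.** Let $W$ be Bernoulli$(1/2)$. The exposure is binary, with $P(A=1\mid W=1)=1/2$ and $P(A=1\mid W=0)=3/4$.

**Covariates.** If $W=0$, then $L=0$. Given $W=1$ and $A$, the $L_j$ are independent, take values $\pm1$ and have mean $\mu(2A-1)$. The variable $W=L_1^2$ is not itself a candidate covariate.

**Survival and censoring.** For a set $S$ with $|S|\le s$, the hazard is $e^{\beta'L}$ with $\beta=n^{-1/2}\mathbf 1_S$. Hence $\alpha=0$. We take $C=\tau=\log2$, so about half of the subjects have an event.

Call this law $P_S$. With $a=A-EA=A-5/8$, direct calculation gives $EL=0$ and
$$\Sigma:=E(LL')=\tfrac12\{(1-\mu^2)I+\mu^2\mathbf 1\mathbf 1'\},\quad E(aL)=\tfrac\mu4\mathbf 1,\quad E(aW)=-\tfrac1{16},\quad E(aLL')=-\tfrac18\Sigma.\tag{3}$$
Since $\operatorname{var}(A)=15/64$, the eigenvalues of $\operatorname{cov}(X)$ are at least $15/64-m/4>1/10$. Given $(W,A)$, the mean of $L$ has norm at most $m$, so Hoeffding's lemma gives the moment bound in (A1). Also $|\beta'L|\le s/\sqrt n\to0$. Thus $P_S\in\mathcal P_n(s)$ for large $n$.

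### 4.2 Results

**Proposition 2 (Bias of the refit).** *Let $s$ and $r$ be as in Theorem 1. For every $\varepsilon>0$ there is $m_0>0$ with the following property. Fix $m\le m_0$ and any sequence of sets $S$ with $|S|\le s$. Let $B_0$ be blinded, and let $B$ be any random set with $P_S(|B\triangle B_0|\le r)\to1$. Then*
$$\limsup_{n\to\infty}P_S\left\{\left|\frac{15n}{16k}\,\hat\alpha_B-\frac{|S\setminus B_0|}{s}-\Big(\log2-\frac12\Big)\frac{|B_0|}{k}\right|>\varepsilon\right\}\le\varepsilon .\tag{4}$$
*Moreover $\hat\alpha_B=O_P(k/n)$, and both standard errors are $O_P(n^{-1/2})$.*

The two terms in (4) are the two biases in (2). Both are non-negative, so they cannot cancel. A rule avoids both only if it finds most of $S$ while selecting a small fraction of the covariates. The coefficients are too small for that, even if the rule knows the law of $X$.

## 5. Discussion

Under (1), VDV found triple selection and debiasing to be equivalent to first order. Without sparsity of the exposure model, the two approaches separate. Guarded selection followed by a refit is reliable up to about $n^{1/4}$ active covariates, whereas debiasing remains root-$n$ consistent up to about $n^{1/2}$. Corollary 1(b) also shows that generous adjustment for predictors of exposure can by itself produce a false rejection.

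Our bounds differ by $(\log n)^{1/3}$ in the rate and by $\sqrt{\log n}$ in the threshold. The rule in Theorem 2 splits the data and needs an upper bound on $s$. Corollary 1 does not cover a data-dependent $\lambda_\gamma$, or survival penalties below $\lambda_*$, which cross-validation may choose. The example relies on the spread of the covariates being related to exposure, so it says nothing about jointly Gaussian designs. Finally, a bias-reduced refit (Firth, 1993) should move the barrier, but we do not know how far.

## Appendix A: Preliminaries

We argue along arbitrary sequences of laws in $\mathcal P_n(s)$, which gives uniformity. Constants $c,K>0$ depend only on $M$ and may change from line to line. "With high probability" means with probability tending to one. Write $\|f\|_{n,q}=(\mathbb E_n|f|^q)^{1/q}$ and $\bar N=\mathbb E_nN$, and let $e_0$ be the unit vector of the exposure.

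Let $\bar X(t,\vartheta)$ and $V_n(t,\vartheta)$ be the mean and covariance of $X$ under weights proportional to $R_i(t)e^{\vartheta'X_i}$. Let $\bar x$ and $V$ be their population versions. With the Breslow estimator $d\hat\Lambda(t,\vartheta)=d\bar N(t)/\mathbb E_n\{R(t)e^{\vartheta'X}\}$,
$$\nabla\ell(\vartheta)=\mathbb E_n\big[X\{\delta-e^{\vartheta'X}\hat\Lambda(U,\vartheta)\}\big],\qquad H(\vartheta)=\int V_n(t,\vartheta)\,d\bar N(t).\tag{5}$$
Put $\Psi=\nabla\ell(\theta)$ and $\mathcal I=\int V(t,\theta)\,dEN(t)$. The matrix $V(t,\theta)$ is a covariance under a law whose density relative to that of $X$ lies in $[c,K]$. Hence $\mathcal I$ has eigenvalues in $[c,K]$. We work on the event $\mathbb E_nR(\tau)\ge c$, which has high probability.

Let $w$ be a function of $X_1,\dots,X_n$. Then $w'\Psi$ is the final value of a martingale with jumps at most $2\|w\|_1/n$ and predictable variation at most $K\|w'X\|_{n,2}^2/n$. A martingale starting at zero, with jumps at most $b$ and predictable variation at most $v$, exceeds $y$ in absolute value with probability at most
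$$2\exp[-y^2/\{2(v+by)\}]\tag{6}$$
(van de Geer, 1995). We also use Lenglart's inequality and the martingale central limit theorem (Andersen et al., 1993, Section II.5).

**Lemma 1.** *Let $u,v$ range over unit vectors supported on a fixed set of $q$ coordinates, and put $h=q+\log n$. Alternatively, let them range over all $q$-sparse unit vectors, and put $h=q\log n$. Assume $h=o(n)$. Let $\tilde X=(1,X')'$ and let $\omega$ be a function of $X$ bounded by $K$. With high probability, for all such $u,v$ and all $t\le\tau$:*

*(a) $|(\mathbb E_n-E)\{\omega R(t)(u'\tilde X)(v'\tilde X)\}|\le K\sqrt{h/n}$;*

*(b) $\|u'X\|_{n,4}\le K(\sqrt{\log n}+n^{-1/4}\sqrt h)$;*

*(c) $|u'\{H(\theta)-\mathcal I\}v|\le K\sqrt{h/n}$.*

*Proof.* By polarization and $1/4$-nets on each support, it suffices to take $u=v$ in a set of size $e^{Kh}$. We may also take $\omega\ge0$.

(a) Choose $0=t_0<t_1<\dots=\tau$, at most $n+2$ points, with $P(t_{j-1}<U<t_j)\le1/n$. On $(t_{j-1},t_j]$, bracket $R(t)$ between $1(U\ge t_j)$ and $1(U>t_{j-1})$. The two expectations differ by at most $K/\sqrt n$, by Cauchy–Schwarz. Now apply Bernstein's inequality for sub-exponential variables and a union bound.

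(b) Let $b=M\sqrt{\log(2n)}$ and $y_i=(|u'X_i|-b)_+$. Then $Ee^{y_i^2/M^2}\le1+1/n$, so $P(\sum y_i^2>M^2x)\le e^{1-x}$. Also $\|u'X\|_{n,4}\le b+n^{-1/4}(\sum y_i^2)^{1/2}$. Take $x=Kh$.

(c) Part (a) with $\omega=e^{\theta'X}$ bounds $V_n-V$. The remaining term $\int u'Vu\,d(\bar N-EN)$ is a centred average of bounded independent variables, and Hoeffding's inequality applies. ∎

**Lemma 2.** *Let $b=\max_i|(\vartheta-\vartheta_1)'X_i|$. Then $e^{-2b}H(\vartheta_1)\preceq H(\vartheta)\preceq e^{2b}H(\vartheta_1)$. If $\vartheta_1=\theta$ and $b\le1$, then for all $u,v$,*
$$|u'\{H(\vartheta)-H(\theta)\}v|\le K\|u'X\|_{n,2}\,\|v'X\|_{n,4}\,\|(\vartheta-\theta)'X\|_{n,4}.$$

*Proof.* The normalized risk-set weights change by factors in $[e^{-2b},e^{2b}]$, and a variance is a minimal mean squared deviation. This gives the first claim (cf. Huang et al., 2013). Along the segment from $\theta$ to $\vartheta$, the derivative of $u'V_nv$ is the mixed central moment of $u'X$, $v'X$ and $(\vartheta-\theta)'X$. The weights are at most $K/n$, so Hölder's inequality gives the second claim. ∎

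**Lemma 3.** *Let $B$ be a random subset of a fixed set of $q=o(n)$ covariates, with $q\ge1$. Let $\vartheta_1$ be a random vector supported on $\bar B$, and put $g=\nabla\ell(\vartheta_1)_{\bar B}$. Suppose that $\max_i|(\vartheta_1-\theta)'X_i|$ and $\sqrt q\|g\|$ are $o_P(1)$. Then, with high probability, the refit exists and is unique, and*
$$\hat\theta_B=\vartheta_1+\mathcal I_{\bar B\bar B}^{-1}\,g+o_P(\|g\|).$$
*Moreover $\max_i|(\hat\theta_B-\theta)'X_i|=o_P(1)$ and $H(\hat\theta_B)_{\bar B\bar B}=\mathcal I_{\bar B\bar B}+o_P(1)$. Both standard errors are $O_P(n^{-1/2})$.*

*Proof.* Consider the vectors $\vartheta$ supported on $\bar B$ within distance $\rho=K\|g\|$ of $\vartheta_1$. Uniformly on this ball, $\max_i|(\vartheta-\theta)'X_i|=o_P(1)$. Lemmas 1(c) and 2 then give $H(\vartheta)_{\bar B\bar B}=\mathcal I_{\bar B\bar B}+o_P(1)$. If $g\ne0$ and $K$ is large, then $\ell(\vartheta)-\ell(\vartheta_1)\le\rho\|g\|-c\rho^2<0$ on the boundary. By strict concavity the unique maximizer lies in the ball. Integrating $H$ from $\vartheta_1$ to it gives the expansion.

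Let $w=H(\hat\theta_B)_{\bar B\bar B}^{-1}e_0$. The two squared standard errors are $w_0/n$ and $\mathbb E_n(w'\hat\psi)^2/n$, where
$$\hat\psi_i=\int\{X_i-\bar X(t,\hat\theta_B)\}\{dN_i(t)-R_i(t)e^{\hat\theta_B'X_i}d\hat\Lambda(t,\hat\theta_B)\}.$$
For every $u$,
$$|u'\hat\psi_i|\le K(|u'X_i|+\|u'X\|_{n,2}).\tag{7}$$
Since $\|w\|\le K$, Lemma 1(a) completes the proof. ∎

## Appendix B: Lower Bounds

Put $\kappa=k/n$. The choice of $k$ and the range of $s$ give
$$\mu s/\sqrt n=\kappa\{1+o(1)\},\qquad n^{-1/2}=o(\kappa),\qquad\sqrt k\,\kappa\to0,\qquad s\log^2n=o(k).\tag{8}$$
Centring does not change $\ell$, so we take $X=(a,L')'$. Let $Y=\delta-U$ and $x=\beta'L$. Then $|x|\le s/\sqrt n\to0$ and $Ex^4\le K(s/n)^2$. Also
$$E\{R(t)\mid X\}=e^{-t}+O(|x|),\qquad E(Y\mid X)=(e^x-1)E(U\mid X)=x/2+O(x^2).$$
In particular $\mathcal I=\operatorname{cov}(X)/2+o(1)$. By Lemma 1(a), for $\omega\in\{1,a\}$,
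$$\sup_{t\le\tau}\big\|\mathbb E_n\{\omega R(t)\tilde X\tilde X'\}-e^{-t}E(\omega\tilde X\tilde X')\big\|=O_P(\sqrt\kappa).\tag{9}$$
Since $U=\int_0^\tau R(t)dt$ and $\delta=1-R(\tau)$ almost surely, (9) also holds with $U$ or $\delta$ in place of $R(t)$ and $1/2$ in place of $e^{-t}$.

Because $Ex=0$, the marginal hazard is $1+O(s/n)$. The Nelson–Aalen estimator therefore satisfies
$$\sup_{t\le\tau}|\hat\Lambda(t,0)-t|=O_P(n^{-1/2}).\tag{10}$$

### Proof of Proposition 2

In this proof, the limiting constants in all $O_P$ terms do not depend on $m$. Let $\mathcal G$ be generated by $X_1,\dots,X_n$, the selection sample and the external randomness. Then $B_0$ is $\mathcal G$-measurable, and the pairs $(U_i,\delta_i)$ are independent given $\mathcal G$. A superscript $\circ$ means that the conditional mean given $\mathcal G$ has been subtracted.

Put $\xi=4\mathbb E_n(LY)$. We will apply Lemma 3 at $\vartheta_1=(0,\xi_B')'$. Write $z=\xi_B'L$.

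*Part 1: the starting point.* By (9), $\|\mathbb E_n(Lf)\|\le K\|f\|_{n,2}$ for all $f$, with high probability. Hence, in Euclidean norm,
$$E(\xi\mid\mathcal G)=2\mathbb E_n(LL')\beta+O_P(s/n)=2\Sigma\beta+O_P(\sqrt{ks}/n).\tag{11}$$
Let $u$ be $\mathcal G$-measurable. On the event $\|\mathbb E_nLL'\|\le K$, Hoeffding's lemma shows that $u'\xi^\circ$ is conditionally sub-Gaussian with variance proxy $K\|u\|^2/n$. Taking coordinate vectors and the vectors $(L_i)_{B_0}$ gives
$$\|\xi^\circ\|_\infty=O_P(\sqrt{\log n/n}),\quad\max_i|L_i'\xi^\circ_{B_0}|=O_P(\sqrt{\kappa\log n}),\quad\|\xi^\circ\|+\|L'\xi^\circ_{B_0}\|_{n,4}=O_P(\sqrt\kappa).$$

Write $\xi_B=\xi^\circ_{B_0}+d$. The vector $d$ is $E(\xi\mid\mathcal G)_B$ plus or minus at most $r$ coordinates of $\xi^\circ$. Thus
$$\|d\|=O_P(\sqrt{s\log n/n})=o_P(\sqrt\kappa),\qquad\|d\|_1=O_P(s/\sqrt n+k\sqrt s/n)=o_P(1).$$
Lemma 1(b), (8) and $s\log n=o(\sqrt n)$ give $\|d'L\|_{n,4}=o_P(\sqrt\kappa)$. Therefore
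$$\max_i|z_i|=o_P(1),\qquad\|\xi_B\|+\|z\|_{n,4}=O_P(\sqrt\kappa).\tag{12}$$

Next, $\mu\mathbf 1'\xi^\circ_{B_0}=O_P(n^{-1/2})$ and $\mu r\|\xi^\circ\|_\infty=o_P(\kappa)$. With (3) and (11), this yields
$$\mu\mathbf 1'\xi_B=\frac{\mu}{\sqrt n}\{(1-\mu^2)|S\cap B|+\mu^2|B||S|\}+o_P(\kappa)=\kappa\Big\{\frac{|S\cap B_0|}{s}+O(m^2)+o_P(1)\Big\}.\tag{13}$$

*Part 2: the covariate scores.* By (9) and (12), uniformly in $t$,
$$|\mathbb E_n\{R(t)(e^z-1)\}|\le\|\xi_B\|\,\|\mathbb E_n\{R(t)L\}\|+\mathbb E_nz^2=O_P(\kappa).$$
Write $\hat\Lambda_1=\hat\Lambda(\cdot,\vartheta_1)$. It follows that $\hat\Lambda_1-\hat\Lambda(\cdot,0)$ has total variation $O_P(\kappa)$. By (10), $\sup_t|\hat\Lambda_1(t)-t|=O_P(\kappa)$.

Hence $\delta-e^z\hat\Lambda_1(U)$ differs from $Y-Uz$ by $O_P(\kappa)$ in $\|\cdot\|_{n,2}$. By (5), (9) and (13), the covariate part of $g$ is
$$g_B=\tfrac14\xi_B-\tfrac12(\Sigma\xi_B)_B+O_P(\kappa)=\tfrac14\mu^2(\xi_B-\mathbf 1_B\mathbf 1'\xi_B)+O_P(\kappa)=O_P(\kappa).\tag{14}$$

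*Part 3: the exposure score.* We have $g_0=\mathbb E_n[a\{\delta-e^z\hat\Lambda_1(U)\}]$. Replacing $\hat\Lambda_1(U)$ by $U$ changes this by
$$\mathbb E_n[a(e^z-1)\{\hat\Lambda_1(U)-U\}]+\int\mathbb E_n\{aR(t)\}\,d\{\hat\Lambda_1(t)-\hat\Lambda(t,0)\}+\mathbb E_n[a\{\hat\Lambda(U,0)-U\}].$$
The first two terms are $O_P(\kappa^{3/2})$ and the third is $O_P(n^{-1/2})$. Put $\zeta=\mathbb E_n(aUL)$. Expanding $e^z$ and using (12),
$$g_0=\mathbb E_n(aY)-\zeta'\xi_B-\tfrac12\mathbb E_n(aUz^2)+o_P(\kappa).\tag{15}$$
The first term is
$$\mathbb E_n(aY)=\tfrac12E(ax)+O_P(n^{-1/2})=\frac\kappa8\,\frac{|S|}s+o_P(\kappa).\tag{16}$$

For the other two terms, let $f$ and $\tilde f$ be bounded functions of one subject's data, centred given $\mathcal G$. Since $\|(L_i)_{B_0}\|^2=W_i|B_0|$,
$$\mathbb E_n(L_{B_0}f)'\,\mathbb E_n(L_{B_0}\tilde f)=\frac{|B_0|}n\,\mathbb E_n(Wf\tilde f)+O_P(\sqrt k/n).\tag{17}$$
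Indeed, the sum over pairs of distinct subjects has conditional second moment at most $Kn^{-2}\|\mathbb E_nL_{B_0}L_{B_0}'\|_F^2\le Kk/n^2$.

When $\beta=0$, we have $EY=0$, $EY^2=1/2$, $E(U\delta)=(1-\tau)/2$ and $EU^2=1-\tau$. So $\operatorname{cov}(U,Y)=-(1-\tau)/2$. The conditional moments given $X$ converge uniformly to these values. Apply (17) to $(aU^\circ,4Y^\circ)$ and to $(4Y^\circ,4Y^\circ)$, and use (3):
$$(\zeta^\circ)'\xi^\circ_{B_0}=\frac{1-\tau}8\,\frac{|B_0|}n+o_P(\kappa),\qquad\|\xi^\circ_{B_0}\|^2=\frac{4|B_0|}n+o_P(\kappa).$$

Write $\zeta=(\mu/8)\mathbf 1+b+\zeta^\circ$, where $b$ is $\mathcal G$-measurable. Second moments give $\|\zeta^\circ\|=O_P(\sqrt\kappa)$, and then (9) gives $\|b\|=O_P(\sqrt\kappa)$. Hence $b'\xi^\circ_{B_0}=O_P(\sqrt{\kappa/n})$ and $(b+\zeta^\circ)'d=o_P(\kappa)$. We obtain
$$\zeta'\xi_B=\frac\mu8\mathbf 1'\xi_B+\frac{1-\tau}8\,\frac{|B_0|}n+o_P(\kappa).\tag{18}$$
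By (3), (9) and (13),
$$\tfrac12\mathbb E_n(aUz^2)=-\tfrac1{32}\xi_B'\Sigma\xi_B+o_P(\kappa)=-\tfrac1{64}\|\xi_B\|^2+o_P(\kappa)=-\frac{|B_0|}{16n}+o_P(\kappa).\tag{19}$$
Substituting (13), (16), (18) and (19) into (15) gives
$$g_0=\frac\kappa8\Big\{\frac{|S\setminus B_0|}s+\Big(\tau-\frac12\Big)\frac{|B_0|}k+O(m^2)+o_P(1)\Big\}.$$

*Part 4: conclusion.* We have shown that $\|g\|=O_P(\kappa)$. By (8) and (12), Lemma 3 applies. The exposure entry of $\mathcal I$ is $15/128+o(1)$, and the rest of its exposure row has norm $m/8+o(1)$. Block inversion and (14) give
$$\hat\alpha_B=\tfrac{128}{15}\,g_0+m\,O_P(\kappa)+o_P(\kappa).$$
The limiting constant in $O_P(\kappa)$ does not depend on $m$, so (4) holds for $m$ small enough. The remaining claims follow from Lemma 3. ∎

### Proof of Theorem 1

*The sample is quiet with high probability.* All censoring occurs at $\tau$, and everyone at risk then is censored. The censoring score therefore vanishes at zero, and Step 2 selects nothing at any positive penalty.

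For Step 1, (5) and (10) give $\nabla_j\ell(0)=\mathbb E_n(L_jY)+O_P(n^{-1/2})$, uniformly in $j\ge1$. Here $|L_jY|\le1$ and $E(L_jY)=O(n^{-1/2})$. By Hoeffding's inequality, $\max_{j\ge1}|\nabla_j\ell(0)|\le1.6\sqrt{\log n/n}$ with high probability.

At any penalty, the Lasso fit with the exposure alone lies between $0$ and $\hat\alpha_\emptyset=O_P(\kappa)$. On this interval, (9) and Lemma 2 give $\max_{j\ge1}|H_{0j}|=O_P(\mu+\sqrt\kappa)$. The covariate scores thus move by $O_P\{\kappa(\mu+\sqrt\kappa)\}=o_P(n^{-1/2})$ and stay strictly below $\lambda_*$. So this fit satisfies the optimality conditions of the full Lasso at every penalty of at least $\lambda_*$. By strict concavity it is the only solution.

*A small blinded set misses half of $S$.* Draw $S$ uniformly among the sets of size $s$. For a constant $c_1<1$, let
$$F=\{|B_0|\le c_1k,\ |S\cap B_0|\ge s/2\}.$$
If the data came from $P_\emptyset$, then $B_0$ would be independent of $S$, and $F$ would have probability at most $2^sc_1^{s/2}$.

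The law of $X$ does not depend on $S$. The likelihood ratio of $P_S$ to $P_\emptyset$ for one subject is $\exp\{\delta x-U(e^x-1)\}=1+O(|x|)$. For the whole selection sample, its second moment is therefore at most $(1+Ks/n)^n\le e^{Ks}$. By Cauchy–Schwarz, the average of $P_S(F)$ over $S$ is at most $(2e^K\sqrt{c_1})^{s/2}$. This tends to zero for a small absolute constant $c_1$.

*Conclusion.* Choose sets $S$ with $P_S(F)\to0$, and put $c_2=(\log2-1/2)c_1$. Outside $F$, the two bias terms in (4) sum to at least $c_2$. Apply Proposition 2 with $\min(\varepsilon,c_2/2)$ in place of $\varepsilon$. With limiting probability at least $1-\varepsilon$,
$$\hat\alpha_{\hat B}\ge c_2\kappa/2\ge\tfrac12c_2\,m^{2/3}(s/n)^{2/3}.$$
The standard errors are $O_P(n^{-1/2})=o_P(\kappa)$, so the test rejects with limiting probability at least $1-\varepsilon$. As $\varepsilon$ is arbitrary, the largest Type I error tends to one. ∎

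### Proof of Corollary 1

Under $P_S$, Steps 1 and 2 select no covariate, with high probability. Step 3 then uses the risk-set means at $(\hat\alpha_\emptyset,0)$, which have norm $O_P(\sqrt\kappa)$ by (9). Again by (9), the Gram matrix $G=\mathbb E_n[\delta\{X-\bar X(U)\}\{X-\bar X(U)\}']$ satisfies
$$\|G-\operatorname{cov}(X)/2\|=O_P(\sqrt\kappa).$$
With $\operatorname{cov}(X)/2$ in place of $G$, the Step 3 solution would be
$$\gamma^*=\frac{4(\mu/8-\lambda_\gamma)_+}{1-\mu^2+m^2}\,\mathbf 1 .$$
By strong convexity, the actual solution satisfies $\|\hat\gamma-\gamma^*\|=O_P(\sqrt\kappa)$. Consider two cases.

- If $\lambda_\gamma\le\mu/16$, each coordinate of $\gamma^*$ is at least $\mu/5$. So $\hat\gamma$ has $O_P(\kappa/\mu^2)$ zeros.
- If $\lambda_\gamma\ge3\mu/16$, then $\gamma^*=0$, and $G_{L0}-G_{LL}\hat\gamma$ is within $O_P(\sqrt\kappa)$ of $(\mu/8)\mathbf 1$. Its entries at the selected covariates equal $\pm\lambda_\gamma$. So $O_P(\kappa/\mu^2)$ covariates are selected.

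Now $\kappa/\mu^2\asymp s\sqrt\kappa=o(s/\log n)$. Proposition 2 thus applies with $r=s/\log n$, taking $B_0$ to be all covariates in the first case and $\emptyset$ in the second. If $|S|=s$, the bias terms in (4) sum to $\log2-1/2$ and to $1$, respectively.

For (a), let $s_1=\lfloor s/4\rfloor$. The designs with parameters $(m,s_1)$ and $(m/4,4s_1)$ have the same $p=k$, and their values of $\mu$ differ by a factor of four. Their intervals $(\mu/16,3\mu/16)$ are disjoint. For each $n$, use a design whose interval does not contain $\lambda_\gamma$, with $S$ of full size. Conclude as in Theorem 1 along each of the two subsequences.

For (b), build the design with $s/n^{1/4}$ diverging so slowly that $k\le p_n$, and take $S=\emptyset$. Since $\lambda_\gamma=o(\mu)$, the first case applies, and the bias terms sum to $\log2-1/2$. ∎

## Appendix C: Upper Bounds

Let $u_B$ minimize $u'\mathcal Iu$ over vectors supported on $\bar B$ with $u_0=1$, and let $v_B$ be the minimum. Then $\mathcal I_{\bar B\bar B}^{-1}e_0=u_B/v_B$, with $\|u_B\|\le K$ and $v_B\in[c,K]$. Write $\theta_O=\theta-\theta_{\bar B}$ for the omitted coefficients.

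**Lemma 4.** *Let $B$ be non-random. Suppose $|B\cup S|+\log n\le q=o(n^{2/3})$ and $\|\theta_O\|^2\le q/n$. Then*
$$\hat\alpha_B-\alpha=v_B^{-1}u_B'(\Psi+\mathcal I\theta_O)+O_P(q/n).$$
*Moreover $\sqrt{n/v_B}\,u_B'\Psi\to N(0,1)$, and both standard errors equal $(nv_B)^{-1/2}\{1+o_P(1)\}$.*

*Proof.* Put $\Delta=-\theta_O+\mathcal I_{\bar B\bar B}^{-1}(\Psi+\mathcal I\theta_O)_{\bar B}$. Then $\vartheta_1=\theta+\Delta$ is supported on $\bar B$. Also $(\mathcal I\Delta)_{\bar B}=\Psi_{\bar B}$ and $\|\Delta\|=O_P(\sqrt{q/n})$.

We can write $\Delta'X_i=d'X_i+w_i'\Psi$, where $d$ is non-random with $\|d\|\le K\sqrt{q/n}$ and $w_i=\mathcal I_{\bar B\bar B}^{-1}(X_i)_{\bar B}$. The first part is sub-Gaussian by (A1). For the second, $\|w_i\|\le K\sqrt q$ and $\|w_i\|_1\le Kq$. On the event $\|(\mathbb E_nXX')_{\bar B\bar B}\|\le K$, (6) gives
$$P\big(|w_i'\Psi|>y\sqrt{q/n}\ \big|\ X_1,\dots,X_n\big)\le2e^{-cy}\qquad(y\ge1).$$
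Hence $\max_i|\Delta'X_i|=o_P(1)$ and $\|\Delta'X\|_{n,4}^2=O_P(q/n)$. By Lemmas 1 and 2,
$$g=\int_0^1\big[\{\mathcal I-H(\theta+t\Delta)\}\Delta\big]_{\bar B}\,dt=O_P(q/n).$$
Since $q^{3/2}/n\to0$, Lemma 3 gives the expansion.

The martingale $\sqrt n\,u_B'\Psi$ has predictable variation $v_B+o_P(1)$ by Lemma 1(a). Its integrands are bounded by $2\max_i|u_B'X_i|/\sqrt n=o_P(1)$. This gives the normal limit.

By Lemma 3, $w=H(\hat\theta_B)_{\bar B\bar B}^{-1}e_0=u_B/v_B+o_P(1)$, which settles the model-based standard error. For the robust one, (7) lets us replace $w$ by $u_B/v_B$. Because $\max_i|(\hat\theta_B-\theta)'X_i|=o_P(1)$, we may replace $\hat\theta_B$ by $\theta$ in $\hat\psi_i$. Lemma 1(a) then lets us replace $u_B'\bar X$ by $u_B'\bar x$. Finally, Lenglart's inequality lets us replace $d\hat\Lambda$ by $d\Lambda_0$, since the integrands $1$ and $u_B'\bar x$ are bounded and non-random. Each of the last three replacements changes $u_B'\hat\psi_i$ by $o_P(1)(1+|u_B'X_i|)$, uniformly in $i$. The resulting variables are independent and identically distributed, with second moment $v_B$ and bounded fourth moment. The law of large numbers finishes the proof. ∎

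### Proof of Theorem 2

*The first step.* All quantities here refer to the selection sample, and the argument is standard (Huang et al., 2013). By (6), $\|\Psi\|_\infty\le\lambda/2$ with high probability. Let $\Delta$ be the error of the Lasso, scaled down if necessary so that $\|\Delta\|_1\le1$. Concavity and Lemma 2 give
$$\tfrac12e^{-2}\Delta'H(\theta)\Delta\le\tfrac32\lambda\|\Delta_{\bar S}\|_1-\tfrac12\lambda\|\Delta-\Delta_{\bar S}\|_1 .$$
Thus $\|\Delta\|_1\le4\sqrt{s+1}\,\|\Delta\|$. Lemma 1(c) with $q=1$, together with $s\lambda\to0$, gives $\Delta'H(\theta)\Delta\ge c\|\Delta\|^2$. Hence $\|\Delta\|\le K\sqrt s\lambda$ and $\|\Delta\|_1\le Ks\lambda<1$, so no scaling took place.

After thresholding, $\tilde\theta$ has at most $Ks$ non-zero entries, and
$$\|\tilde\theta-\theta\|\le K\sqrt s\,\lambda,\qquad\|\tilde\theta-\theta\|_1\le Ks\lambda .\tag{20}$$
The final set $\bar B$ contains the support of $\tilde\theta$, so the same bounds hold for $\theta_O$.

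*The second step.* All diagonal entries of $J$ are at most one. Adding covariate $j$ lowers $\hat u_B'J\hat u_B$ by at least $(J\hat u_B)_j^2/J_{jj}>1/k$, and the initial value is at most one. There are therefore at most $k$ additions, and $|B\cup S|+\log n\le3k$ for large $n$.

By Lemmas 1 and 2 and (20), with high probability all $4k$-sparse unit vectors satisfy
$$|u'(J-\mathcal I)v|\le\epsilon_n:=K\lambda\big\{\sqrt k+\sqrt s\,(1+k/\sqrt n)\log n\big\}.$$
We have $k\ge sn^{1/6}$, $k=o(n^{2/3})$ and $s\log^2n=o(\sqrt n)$. Hence $\epsilon_n\to0$ and $\epsilon_n\sqrt s\lambda=o(k/n)$. It follows that $\|\hat u_B-u_B\|\le K\epsilon_n$. By the stopping rule,
$$|u_B'\mathcal I\theta_O|\le|\hat u_B'J\theta_O|+K\epsilon_n\|\theta_O\|\le k^{-1/2}\|\theta_O\|_1+o(k/n)\le Kk/n .$$

*The refit.* Condition on the selection sample and apply Lemma 4 with $q=3k$. This gives
$$\hat\alpha_B-\alpha=v_B^{-1}u_B'\Psi+O_P(k/n).$$
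Here $k/n\asymp(s/n)^{2/3}(\log n)^{1/3}$, which is $o(n^{-1/2})$ when $s^2\log n=o(\sqrt n)$. Both claims follow. ∎

### Proof of Proposition 1

Condition on a selection sample for which (20) holds. In the analysis sample, let $u(t)$ be the vector of least norm satisfying
$$\|V_n(t,\tilde\theta)u-e_0\|_\infty\le K\lambda,\qquad\|u'X\|_{n,2}\le K,\qquad\max_i|u'X_i|\le\log n .$$
Put $u(t)=0$ if there is no such vector. This process is predictable.

For each fixed $t$, the vector $V(t,\tilde\theta)^{-1}e_0$ has bounded norm. For large $K$ and $n$, it is feasible with probability at least $1-n^{-2}$, by (A1), Bernstein's inequality and a union bound. The expected number of events at infeasible times is therefore at most $e^M\Lambda_0(\tau)/n\to0$.

With $\tilde\alpha$ the exposure coordinate of $\tilde\theta$, define
$$\hat\alpha_{\rm db}=\tilde\alpha+(\mathbb E_n\delta)^{-1}\,\mathbb E_n\int u(t)'\{X-\bar X(t,\tilde\theta)\}\,dN(t).$$
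If $\bar X(t,\tilde\theta)$ is replaced by $\bar X(t,\theta)$, the averaged integral is a martingale with variance $O(1/n)$. Uniformly over feasible times, a Taylor expansion gives
$$u(t)'\{\bar X(t,\theta)-\bar X(t,\tilde\theta)\}=\alpha-\tilde\alpha+O\big\{\lambda\|\theta-\tilde\theta\|_1+\|(\theta-\tilde\theta)'X\|_{n,2}^2\log n\big\}.$$
By (20), the remainder is $O_P(s\log^2n/n)=o_P(n^{-1/2})$. Since $\mathbb E_n\delta\ge c$ with high probability, the result follows. ∎
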